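\documentclass[final]{siamltex}
\usepackage[vlined,algosection,ruled]{algorithm2e}
\usepackage{amsmath,amssymb}

\title{A Coded Parallel Butterfly Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-$r$ {\em butterfly algorithm} maps $N^d$ sources to $N^d$ potentials by way of $rN^d$ expansion weights, and the known parallelizations on $p$ processes move on the order of $rN^d/p$ words per process, or more. We determine how far the factor $r$ can be reduced when the translation operators may be stored $\omega$ times. For fixed non-integer $\omega>1$, and $t=\lfloor\omega\rfloor$, the optimal number of words per process is $\Theta(r^{1/t}N^d/p)$, provided that $p\ge Cr^3$ and $\log N\ge Cr^{1/t}\log p$. The upper bound comes from exchanging sums of weights over point-to-point links. It replaces $r$ by $r^{1/t}$ in the bandwidth term of Poulson, Demanet, Maxwell, and Ying, and changes their other two terms only by constant factors. The lower bound holds for all linear algorithms which are exact for general translation operators and in which each process computes its coefficients, differentiably, from the entries it stores. For large $p$ and $N$, replication $\Theta(\log r)$ is necessary and sufficient in this model to remove the rank from the bandwidth. All results assume exact arithmetic and one source or target per leaf box.
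\end{abstract}

\section{Introduction}
A {\em butterfly algorithm}~\cite{MB,OWR,CDY} applies a discretized integral operator whose kernel has numerical rank at most $r$ on each product $A\times B$ of a target box and a source box of complementary sizes. We use the notation of~\cite{PDMY}. Let $N$ be a power of two, $L=\log_2N$, and $M=N^d$. At stage $\ell\in\{0,\dots,L\}$, the target domain $X$ is divided into a set $\mathcal T_X(\ell)$ of $2^{d\ell}$ boxes, and the source domain $Y$ into a set $\mathcal T_Y(\ell)$ of $M/2^{d\ell}$ boxes. Each leaf box holds one point, and $|A|$ is the number of points in a box $A$.

Every pair $(A,B)$ of boxes from the same stage carries a vector of {\em expansion weights}, $\mathsf w_{AB}\in\mathbb C^r$. The potentials $\mathsf f$ are obtained from the sources $\mathsf g$ through
\begin{equation}\label{rec}
 \mathsf w_{XB}=\mathsf V_{XB}\,\mathsf g_B,\qquad
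 \mathsf w_{A'B'}=\sum_{B\text{ child of }B'}\mathsf T^{AB}_{A'B'}\,\mathsf w_{AB},\qquad
 \mathsf f_A=\mathsf U_{AY}\,\mathsf w_{AY},
\end{equation}
where, in the middle equation, $A$ is the parent of $A'$. The {\em translation operators} $\mathsf T$ are $r\times r$, each $\mathsf V$ is $r\times1$, and each $\mathsf U$ is $1\times r$. We write $\mathsf f=\mathsf{Kg}$ and take the factors as given. No structure is assumed of them, so they may come from interpolative decompositions, singular value decompositions, or analytical interpolation.

Let the number of processes, $p$, be a power of two with $2\le p\le M$, and put $n=M/p$. Poulson, Demanet, Maxwell, and Ying~\cite{PDMY} evaluate~\eqref{rec} in time
\begin{equation}\label{old}
 O\!\left(r^2n\log N+(\beta\,r\,n+\alpha)\log p\right),
\end{equation}
where $\alpha$ is the latency and $\beta$ the inverse bandwidth. When $p$ is below $\sqrt M$, one may instead distribute the early stages by source box and the late stages by target box, as in the hybrid layout of~\cite{Liu}. The weights are then redistributed only once, which costs about $rn$ words per process.

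In both cases the bandwidth is proportional to $r$, although a process has only $n$ inputs and $n$ outputs. The factor is substantial: the experiments of~\cite{PDMY} use $r=16$ and $r=125$, and $r$ grows with the accuracy. We ask whether it is necessary.

\subsection{Trading storage for bandwidth}
The answer depends on the {\em replication factor} $\omega$, the average number of processes which store an entry of a translation operator. Both algorithms above have $\omega=1$. Let $W$ be the largest number of words sent or received by one process. The class of {\em linear algorithms} is defined in Section~\ref{sec:model}. It allows arbitrary cancellation and recomputation, and it requires exactness on an open set of factors. Constants may depend on $d$ throughout.

\begin{theorem}\label{main}
Let $r\ge2$, and let the sources and potentials be evenly distributed over the processes in any prescribed way.
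\begin{enumerate}
\item[\rm(a)] Fix a non-integer $\omega>1$ and put $t=\lfloor\omega\rfloor$. There is a constant $C=C(\omega,d)$ with the following properties. If $\log N\ge Cr^{1/t}\log p$, then some linear algorithm with replication at most $\omega$ has $W=O(r^{1/t}n)$, and it can be executed in time
\begin{equation}\label{new}
 O\!\left(r^2n\log N+(\beta\,r^{1/t}n+\alpha)\log p\right).
\end{equation}
If $p\ge Cr^3$, then every linear algorithm with replication at most $\omega$ has $W=\Omega(r^{1/t}n)$.
\item[\rm(b)] There is an absolute constant $C$ such that, if $\log N\ge C\log r\log p$, then replication $16\log_2r$ suffices for $W\le50n$. If $p\ge Cr^3$, then a linear algorithm with $W=O(n)$ needs replication $\Omega(\log r)$. Every linear algorithm has $W\ge n/2$.
\item[\rm(c)] For fixed $\gamma\in(0,1/2)$ and $\epsilon\in(0,1/2]$ there is a $c>0$ such that, if $p\le M^\gamma$, $r\le M^c$, and $M$ is sufficiently large, then replication $r^\epsilon$ suffices for $W=O(r^{1-c}n)$.
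\end{enumerate}
\end{theorem}

The tradeoff in (a) is a staircase. With $1.99$ copies of the operators, the factor $r$ in~\eqref{old} can only be improved by a constant. With $2.01$ copies it drops to $\sqrt r$, where it remains until the third copy is complete.

\subsection{Earlier work}
Replication is known to save communication in dense linear algebra~\cite{SD}. For the FFT graph, tight communication bounds were proved in~\cite{SS,BSS}. They concern schedules of that graph, in which the values communicated are those of its vertices, so they do not cover the algorithms considered here. Linear coding has recently been shown to overcome other long-standing barriers, for the exact Fourier transform~\cite{OpenAI} and for routing in undirected networks~\cite{ZLL}. We do not use those constructions.

Our starting point is coded distributed computing~\cite{LMYA}, in which repeating a computation $t$ times saves a factor of $t$ on a broadcast channel. The closest work is that of Brunero and Elia~\cite{BE}, which follows a caching scheme of~\cite{MKR}. There, each receiver downloads data from several servers, the receivers broadcast sums to one another, and the gain is a binomial coefficient. We group weights by the same pattern of complementary subsets, which is also the extremal example for Bollob\'as's set-pair inequality~\cite{Bol}. In our cost model, however, the downloads and broadcasts would consume the whole gain. The additional observation is that the second part of~\eqref{rec} is linear, so the data of a receiver never has to be assembled in one place. Other borrowed techniques are credited where they appear.

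\section{Parallelization}
We first fix the model and explain the smallest case. We then give the general algorithm, followed by two variants. We write $[m]=\{1,\dots,m\}$, and $H_2$ denotes the binary entropy function.

\subsection{Communication cost model}\label{sec:model}
Each process owns $n$ sources and must produce $n$ prescribed potentials. It also {\em stores} a fixed subset of the $E=2^dr^2ML$ entries of the translation operators. The replication factor is the sum of the sizes of these subsets, divided by $E$. The vectors $\mathsf U$ and $\mathsf V$ are available to all processes without charge.

A {\em linear algorithm} is a fixed finite sequence of one-word transmissions, each from one process to another. Every word sent by process $q$, and every potential it produces, is a linear combination of its own sources and of words it has already received. The coefficients may be any continuously differentiable functions of $\mathsf U$, $\mathsf V$, and the entries stored by $q$. Precomputation is therefore allowed, but a process is charged for all entries on which its coefficients depend. The result must equal $\mathsf{Kg}$ for every $\mathsf g$ and for all factors in some nonempty open set. Our own algorithms are correct for all factors.

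For running times we follow~\cite{PDMY}. A message of $h$ words costs $\alpha+\beta h$, and a process sends and receives at most one message at a time. Every algorithm thus takes time at least $\beta W$. Call a communication step an {\em $h$-exchange} if its pattern is known in advance and no process sends or receives more than $h$ words. The next lemma is standard two-phase routing~\cite{Val,Bruck}.

\begin{lemma}\label{route}
For $h\ge p$, an $h$-exchange can be performed in time $O(\beta h+\alpha p)$, and also in time $O((\beta h+\alpha)\log p)$.
\end{lemma}

\begin{proof}
The words are the edges of a bipartite multigraph of degree at most $h$. By K\"onig's theorem it has a proper edge coloring with $h$ colors. Relay the words of color $j$ through process $j\bmod p$. This gives two all-to-all exchanges with blocks of at most $\lceil h/p\rceil\le2h/p$ words. Each takes $p-1$ rounds of one block, or $\log_2p$ hypercube rounds of $p/2$ blocks.
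\end{proof}

Each of our algorithms uses at most five exchanges and has $n\ge p$. The routing schedules do not depend on the factors or the sources, and we regard them as precomputed.

\subsection{High-level approach with teams of two}\label{sec:two}
Cut~\eqref{rec} at a stage $\ell$. The work before the cut consists of one linear map for each $B\in\mathcal T_Y(\ell)$, and the work after it consists of one linear map for each $A\in\mathcal T_X(\ell)$:
\[
 \mathsf F_B:\mathsf g_B\mapsto(\mathsf w_{AB})_{A\in\mathcal T_X(\ell)},\qquad
 \mathsf S_A:(\mathsf w_{AB})_{B\in\mathcal T_Y(\ell)}\mapsto\mathsf f_A .
\]
Each translation operator belongs to exactly one of these maps. We refer to the $rM$ components of the weight vectors at the cut as {\em scalars}.

Give every box at the cut a {\em team} of processes. Each member of the team of $B$ receives $\mathsf g_B$ and applies $\mathsf F_B$, so it knows all the scalars which leave $B$. The team of $A$ needs less than this. It is enough that its members hold {\em shares} which add up to each incoming scalar. Each member can then apply $\mathsf S_A$ to its own shares, and the results add up to $\mathsf f_A$.

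Consider four processes $z_1,\dots,z_4$. Suppose that a scalar $\sigma$ must pass from the team $(z_1,z_2)$ to the team $(z_3,z_4)$, and a scalar $\sigma'$ from $(z_1,z_3)$ to $(z_2,z_4)$. If $z_1$ sends $\sigma+\sigma'$ to $z_4$, then
\[
 \sigma=\underbrace{(\sigma+\sigma')}_{\text{at }z_4}+\underbrace{(-\sigma')}_{\text{at }z_3},\qquad
 \sigma'=\underbrace{(\sigma+\sigma')}_{\text{at }z_4}+\underbrace{(-\sigma)}_{\text{at }z_2}.
\]
One word, sent to one process, has transferred both scalars. In return, sources and potentials must be communicated twice, but they are $r$ times less numerous than the scalars.

\subsection{Algorithm for teams of arbitrary size}\label{sec:general}
We now use source teams of size $t$ and target teams of size $b$.

\begin{theorem}\label{upper}
Let $t,b\ge1$ be integers with $M\ge2^dp^{t+b}$, and put
\[
 G=\binom{t+b-2}{t-1},\qquad \lambda=\left\lceil\frac{t\log_2p}{d}\right\rceil .
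\]
There is a linear algorithm, consisting of three exchanges, with replication at most $\omega=t+(b-t)\lambda/L$ and
\[
 W\le\left(t+b+1+\frac rG\right)n .
\]
Each process performs $O(\omega r^2nL+(r+G)(G+b)n)$ arithmetic operations.
\end{theorem}

\begin{proof}
{\em Teams.} Cut at $\ell=L-\lambda$. There are $2^{d\lambda}\ge p^t$ source boxes and $M/2^{d\lambda}\ge p^b$ target boxes. All these numbers are powers of two. We can therefore give each source box a label $x\in[p]^t$, and each target box a label $y\in[p]^b$, so that all labels on either side occur equally often. The label lists the team. A process which appears twice in a label plays both roles separately. The first $\ell$ stages of translation operators are stored at most $t$ times and the last $\lambda$ at most $b$ times, which gives the stated $\omega$.

{\em Groups.} Put $m=t+b$ and
\[
 \mathcal I=\{I\subset[m]:\ |I|=t,\ 1\in I,\ m\notin I\},
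\]
so that $|\mathcal I|=G$. A scalar has {\em type} $(x,y)$ if its source and target boxes have labels $x$ and $y$. There are $D=rM/p^m$ scalars of each type. Arrange them in a table with rows indexed by $\mathcal I$ and with $\lceil D/G\rceil$ columns, filling unused cells with zeros. Denote the cell in row $I$ and column $j$ by $w(x,y;I,j)$.

For $z\in[p]^m$, let $z_I$ be the subsequence of $z$ in the positions $I$. The {\em group} $(z,j)$ consists of the $G$ numbers
\begin{equation}\label{group}
 \sigma_I=w(z_I,z_{I^c};I,j),\qquad I\in\mathcal I .
\end{equation}
For fixed $I$, the map $z\mapsto(z_I,z_{I^c})$ is a bijection onto the set of types. Hence every cell lies in exactly one group.

{\em Shares.} Process $z_i$ knows $\sigma_I$ whenever $i\in I$. In particular $z_1$ knows the whole group, and it sends $\mu=\sum_I\sigma_I$ to $z_m$. For $i\in I^c$ define
\begin{equation}\label{shares}
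 s_m(I)=\mu,\qquad
 s_i(I)=-\sum_{\substack{J\in\mathcal I,\ J\ne I\\ \min(J\setminus I)=i}}\sigma_J\quad(i\ne m).
\end{equation}
Every $J$ in this sum contains $i$, so $z_i$ can compute $s_i(I)$. If $J\ne I$, then $J\setminus I$ is a nonempty subset of $I^c\setminus\{m\}$. Consequently
\[
 \sum_{i\in I^c}s_i(I)=\mu-\sum_{J\ne I}\sigma_J=\sigma_I .
\]
Since $z_{I^c}$ is the target team of $\sigma_I$, that team now holds shares of it. Algorithm~\ref{alg} is therefore correct.

{\em Cost.} Each process occupies any given position in exactly a fraction $1/p$ of the labels, and likewise of the groups. Distributing the sources is thus a $tn$-exchange, and collecting the potentials is a $bn$-exchange. In between, each process sends and receives at most
\[
 p^{m-1}\lceil D/G\rceil\le rn/G+n
\]
words. Applying the maps $\mathsf F_B$ and $\mathsf S_A$ takes $O(r^2n(t\ell+b\lambda))$ operations per process. The shares take $O(G(G+b))$ operations per group, and this work is also evenly spread.
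\end{proof}

\begin{algorithm}
\DontPrintSemicolon
\tcp{First exchange and early stages}
\ForEach{$B\in\mathcal T_Y(\ell)$}{
 send $\mathsf g_B$ to the team of $B$, each member of which applies $\mathsf F_B$\;}
\tcp{Coded exchange}
\ForEach{group $(z,j)$}{
 $z_1$ sends $\mu=\sum_I\sigma_I$ to $z_m$\;
 for $I\in\mathcal I$ and $i\in I^c$, process $z_i$ forms $s_i(I)$ by~\eqref{shares}\;}
\tcp{Late stages and last exchange}
\ForEach{$A\in\mathcal T_X(\ell)$}{
 each member of the team of $A$ applies $\mathsf S_A$ to its shares\;
 the owner of each potential in $A$ receives and adds the $b$ results\;}
\caption{Coded butterfly algorithm. The iterations of each loop run in parallel.}
\label{alg}
\end{algorithm}

The choice $t=b=1$ is the usual single redistribution. With $t=b$, the gain $G$ is of order $4^t/\sqrt t$. For $r=125$ the theorem gives the following bounds.
\[
\begin{array}{l|cccc}
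 \text{replication } t=b & 1&2&3&4\\ \hline
 \text{gain } G & 1&2&6&20\\
 \text{bound on } W/n & 128&67.5&27.9&15.3\\
 \text{required } M/2^d & p^2&p^4&p^6&p^8
\end{array}
\]
For large $N$ it is better to take $b$ much larger than $t$. The large teams handle only $\lambda$ stages, and $\lambda$ does not grow with $N$, so their contribution to $\omega$ tends to zero. This is the choice which will match the lower bound.

\subsection{Removing the rank from the bandwidth}
Once $G\ge r$, the cost of Algorithm~\ref{alg} is dominated by the copies of the sources and potentials. We can avoid that cost by letting a team serve several boxes through one polynomial, as in packed secret sharing~\cite{FY} and Lagrange coded computing~\cite{LCC}.

\begin{theorem}\label{packed}
Let $r\ge2$, and let $\kappa$ be the least power of two with $\kappa\ge\log_2r$. If $M\ge2^d\kappa^2p^{16\kappa}$, there is a linear algorithm, consisting of five exchanges, with replication at most $8\kappa$ and $W\le50n$. Each process performs $O(\kappa r^2nL)$ operations.
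\end{theorem}

\begin{proof}
Put $m=8\kappa$, let $\Lambda$ be the set of $m$th roots of unity, and let $\xi$ be a primitive $\kappa$th root of unity. Choose the cut so that there are at least $\kappa p^m$ boxes on each side. Divide the boxes on each side into batches of $\kappa$. Give each batch a map $\Lambda\to[p]$, using all maps equally often on either side. If a batch has the map $x$, its $i$th box, $0\le i<\kappa$, receives the label $\zeta\mapsto x(\xi^i\zeta)$. All labels then occur equally often.

{\em Sources.} For a batch $B_0,\dots,B_{\kappa-1}$ with map $x$, let $\mathsf g(\zeta)$ be the vector polynomial of degree less than $\kappa$ with $\mathsf g(\xi^i)=\mathsf g_{B_i}$. Each component of this polynomial depends on $\kappa$ sources. Assign the $M/\kappa$ components of all batches evenly to the processes, and gather their sources by an $n$-exchange. An $8n$-exchange then delivers $\mathsf g(\zeta)$ to process $x(\zeta)$ for all $\zeta\in\Lambda$. That process applies each of $\mathsf F_{B_0},\dots,\mathsf F_{B_{\kappa-1}}$ to it.

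A scalar leaving $B_i$ is now the value $\sigma(1)$ of a polynomial $\sigma$ of degree less than $\kappa$, namely a component of $\mathsf F_{B_i}\mathsf g(\xi^i\zeta)$. The value $\sigma(\zeta)$ is known to the process in position $\zeta$ of the label of $B_i$.

{\em Potentials.} Call numbers $s(\zeta)$, $\zeta\in\Lambda$, {\em packed shares} of this scalar if $s(\zeta)$ is known to the process in position $\zeta$ of the target label and
\begin{equation}\label{pshare}
 \sum_{\zeta\in\Lambda}\varphi(\zeta)s(\zeta)=\varphi(1)\sigma(1)
 \quad\text{for all polynomials $\varphi$ of degree less than $\kappa$.}
\end{equation}
Suppose that all scalars have packed shares. In a batch $A_0,\dots,A_{\kappa-1}$ with map $y$, process $y(\xi^i\zeta)$ applies $\mathsf S_{A_i}$ to the shares in position $\zeta$ and obtains a vector $\mathsf h_i(\zeta)$. Process $y(\zeta)$ can then form $\mathsf h(\zeta)=\sum_i\mathsf h_i(\xi^{-i}\zeta)$. By~\eqref{pshare},
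\[
 \sum_\zeta\varphi(\zeta)\mathsf h(\zeta)
 =\sum_i\sum_\zeta\varphi(\xi^i\zeta)\mathsf h_i(\zeta)
 =\sum_i\varphi(\xi^i)\,\mathsf f_{A_i}.
\]
Taking for $\varphi$ the Lagrange polynomials of the points $\xi^i$ recovers each $\mathsf f_{A_i}$. Done component by component, this takes an $8n$-exchange, followed by an $n$-exchange to the owners.

{\em Shares.} Identify subsets of $\Lambda$ with binary vectors. By the Gilbert--Varshamov bound, there is a linear code of length $m$ and distance greater than $2\kappa$ with at least
\[
 2^{8\kappa(1-H_2(1/4))}\ge2^{3\kappa/2}\ge\kappa r
\]
words. The last step uses $2^{\kappa/2}\ge\kappa$, which holds for powers of two. Let $\mathcal C$ be a subcode of size $G$, where $\kappa r\le G<2\kappa r$.

Arrange the scalars of each type in a table as before, now with rows indexed by $\mathcal C$. For $I\in\mathcal C$, let $(x,y)^I$ be the type obtained by exchanging $x(\zeta)$ and $y(\zeta)$ for all $\zeta\in I$. The group $(x,y,j)$ consists of the cells $w((x,y)^I;I,j)$, whose polynomials we denote by $\sigma_I$. As $(x,y)\mapsto(x,y)^I$ is a bijection, the groups partition the cells. There are at most $rM/G+p^{2m}\le2M/\kappa$ groups.

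Within a group, each term of $\mu(\zeta)=\sum_I\sigma_I(\zeta)$ is known to $x(\zeta)$ or to $y(\zeta)$. These two processes exchange their partial sums, so that both learn $\mu(\zeta)$. Over all groups this takes at most $2m\cdot2n/\kappa=32n$ words per process.

For $Z\subset\Lambda$ with $|Z|\ge2\kappa-1$, interpolation gives weights $c_Z(\zeta)$, vanishing outside $Z$, such that $\sum_\zeta c_Z(\zeta)\psi(\zeta)=\psi(1)$ whenever $\deg\psi\le2\kappa-2$. Set
\[
 s_I(\zeta)=c_\Lambda(\zeta)\mu(\zeta)-\sum_{J\in\mathcal C,\ J\ne I}c_{I\triangle J}(\zeta)\,\sigma_J(\zeta).
\]
At each $\zeta\in I\triangle J$, the source label of $\sigma_J$ agrees with the target label of $\sigma_I$. Hence the required process can compute $s_I(\zeta)$. Finally,
\[
 \sum_\zeta\varphi(\zeta)s_I(\zeta)=\varphi(1)\Big(\mu(1)-\sum_{J\ne I}\sigma_J(1)\Big)=\varphi(1)\sigma_I(1),
\]
which is~\eqref{pshare}.

Every map $\mathsf F_B$ and $\mathsf S_A$ is stored and applied at most $m$ times. The shares cost $O(mG^2)$ operations per group, or $O(\kappa^2r^2n)$ per process, and $\kappa\le dL$.
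\end{proof}

\subsection{Algorithm for $p\le M^\gamma$ processes}
So far a label has named each member of its team separately, which forces $M$ to be a high power of $p$. We can shorten the labels by letting the names overlap. The single sum $\mu$ is then replaced by a low-degree polynomial in the size of an intersection. This device goes back to Frankl and Wilson~\cite{FW} and was used for index coding in~\cite{LS}.

\begin{theorem}\label{many}
Let $1\le v<k$ be integers with $M\ge2^d16^kp^{2k/v}$. There is a linear algorithm, consisting of four exchanges, with replication at most $\omega=\binom kv$ and
\[
 W\le\left(2\binom kv+4r\binom{2k}{v}\Big/\binom{2k}{k}\right)n .
\]
Each process performs $O(\omega n(r^2L+4^kr))$ operations.
\end{theorem}

\begin{proof}
Let $a$ be the least power of two with $a^v\ge p$. Then $a<2p^{1/v}$, and so $M\ge2^d(2a)^{2k}$. Distribute the names in $[a]^v$ evenly over the processes. Choose a cut with at least $a^k$ boxes on each side, and label the boxes evenly by words in $[a]^k$. The team of a box consists of the processes named by the $\binom kv$ subsequences of length $v$ of its label. Sources and potentials are handled as in Algorithm~\ref{alg}, by two $\omega n$-exchanges.

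Define tables and groups by~\eqref{group}, with $z\in[a]^{2k}$ and with $I$ ranging over all $G=\binom{2k}k$ subsets of $[2k]$ of size $k$. Each type has at least $4^k\ge G$ scalars, so there are at most $2rM/G$ groups. In what follows, $J$ always denotes a subset of $[2k]$ of size $v$. Process $z_J$ knows $\sigma_I$ if $J\subset I$, and it belongs to the target team of $\sigma_I$ if $J\subset I^c$.

For $|F|\le v$, put
\[
 \mu_F=\sum_{I\supset F}\sigma_I,\qquad e_F=\binom{k-|F|}{v-|F|}.
\]
Each process $z_J$ sends $\mu_J$ to the process $z_{[v]}$. Since $\mu_F=e_F^{-1}\sum_{J\supset F}\mu_J$, the latter can return to $z_J$ the number
\[
 \nu_J=\sum_{F\subsetneq J}(-1)^{|F|}e_F^{-1}\mu_F .
\]
These two exchanges are evenly spread and account for the second term in $W$.

Let $\chi(\Delta)=\sum_{i=0}^{v-1}(-1)^i\binom\Delta i$. Then $\chi(0)=1$, and $\chi(\Delta)=0$ for $0<\Delta<v$. Fix $I$ and write $\Delta(I')=|I'\setminus I|$. For $J\subset I^c$, process $z_J$ computes the share
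\[
 s_J(I)=\nu_J-\sum_{I'\supset J}\chi(\Delta(I'))\binom{\Delta(I')}{v}^{-1}\sigma_{I'} .
\]
A set $F\subset I^c$ with $|F|<v$ lies in $e_F$ of the sets $J\subset I^c$, and therefore
\[
 \sum_{J\subset I^c}\nu_J=\sum_{F\subset I^c,\ |F|<v}(-1)^{|F|}\mu_F=\sum_{I'}\chi(\Delta(I'))\,\sigma_{I'} .
\]
A set $I'$ contains $\binom{\Delta(I')}v$ of the sets $J\subset I^c$. The subtracted sums thus remove exactly the terms with $\Delta(I')\ge v$. Only the term $I'=I$ survives, and so $\sum_{J\subset I^c}s_J(I)=\sigma_I$.

Each group takes $O(\omega G^2)$ operations, which is $O(\omega4^krn)$ per process.
\end{proof}

\section{Lower bound}
We now show that the exponent $1/t$ cannot be improved.

\begin{theorem}\label{lower}
Every linear algorithm has $W\ge n/2$. Let $t\ge1$ be an integer, let $1\le\omega<t+1$, and put $\delta=(t+1-\omega)/t$. If $p\ge2t^4r^{2+1/t}/\delta$, then every linear algorithm with replication at most $\omega$ has
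\[
 W\ge\frac{\delta}{48}\,r^{1/t}\,n .
\]
\end{theorem}

The rank of a block of $\mathsf K$ cannot give such a bound, since no block has rank above $M$. We instead differentiate the algorithm with respect to single entries, in the spirit of Abelson~\cite{Abe}. We then show that a random fraction $r^{-1/t}$ of the processes, together with a few exceptional ones, must handle $\Omega(M)$ independent linear forms. This step adapts the cell-sampling method for data structures~\cite{PTW,Lar}. Sampling alone is not enough, because a process may be devoted to one source box or one target box, as it is in our own algorithms. Lemma~\ref{split} will let us disregard such processes.

\subsection{Generic factors}
For a pair $(A,B)$ at stage $\ell$ and for $i\in[r]$, let $\mathsf v_{AB,i}$ be the row vector which expresses the $i$th component of $\mathsf w_{AB}$ in terms of $\mathsf g$. Let $\mathsf u_{AB,i}$ be the column vector by which $\mathsf f$ changes when $1$ is added to that component. These vectors are supported on $B$ and on $A$, respectively. A fixed $B$ has $r|B|$ vectors $\mathsf v_{AB,i}$, and a fixed $A$ has $r|A|$ vectors $\mathsf u_{AB,i}$.

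\begin{lemma}\label{generic}
The following hold for all factors outside a proper algebraic subset.
\begin{enumerate}
\item[\rm(i)] For each source box $B$, any $|B|$ of the vectors $\mathsf v_{AB,i}$ are independent.
\item[\rm(ii)] For each target box $A$, any $|A|$ of the vectors $\mathsf u_{AB,i}$ are independent.
\item[\rm(iii)] For each process, the block of $\mathsf K$ formed by its potentials and by the sources of all other processes has rank at least $n/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many conditions, and each asks that some minor, a polynomial in the factors, be nonzero. It suffices to satisfy each condition separately at one point.

For (i), let $B\in\mathcal T_Y(\ell)$ and choose $|B|=2^{d\ell}$ of its components $(A,i)$. Form a network whose vertices are the pairs $(A_j,B_j)$ at stages $j\le\ell$ with $B_j\subset B$. Its edges are the translation operators, and every vertex has capacity $r$. Send $1/|B|$ units of flow from each source in $B$ to each chosen component, along the unique path between them. The flow through $(A_j,B_j)$ comes from $2^{dj}$ sources and goes to at most $r2^{d(\ell-j)}$ components, so it is at most $r$.

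By the integrality of maximum flows, there are $|B|$ paths matching the sources with the chosen components, with at most $r$ paths through any vertex. At each vertex, assign distinct indices in $[r]$ to the paths through it, using the chosen indices at stage $\ell$. Set the entries of $\mathsf V$ and $\mathsf T$ along these paths to one and all others to zero. The chosen vectors then become distinct coordinate vectors. Reversing the network proves (ii).

For (iii), use only the first component of each weight vector, and set the corresponding entries of $\mathsf U$ and $\mathsf V$ to one. Let each merge of $2^d$ boxes apply a Hadamard matrix of order $2^d$. Then $\mathsf K$ has entries $\pm1$, and $\mathsf K/\sqrt M$ is orthogonal. The block in question has squared Frobenius norm $n(M-n)$ and squared spectral norm at most $M$. Its rank is thus at least $n(1-1/p)\ge n/2$.
\end{proof}

Fix a linear algorithm, and fix factors in its open set which satisfy Lemma~\ref{generic}. The potentials of a process depend on the sources of the others only through the words it receives. Part (iii) therefore gives $W\ge n/2$.

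\subsection{Differentiating the algorithm}
Every word carries a linear form in $\mathsf g$. It also has a {\em response}, the change in the output caused by adding $1$ to the word in transit. For a process $q$, let $\mathcal V_q$ be spanned by the coordinate forms of its sources and the forms of the words it receives. Let $\mathcal U_q$ be spanned by the coordinate vectors of its potentials and the responses of the words it sends. For a set $Q$ of processes, let $\mathcal V_Q$ and $\mathcal U_Q$ be the sums of these spaces over $q\in Q$. Then
\begin{equation}\label{dim}
 \dim\mathcal V_Q,\ \dim\mathcal U_Q\le|Q|(W+n)\le3|Q|W .
\end{equation}

Let $e$ be the $(i',i)$ entry of $\mathsf T^{AB}_{A'B'}$. Write $\mathsf v_e=\mathsf v_{AB,i}$ and $\mathsf u_e=\mathsf u_{A'B',i'}$, and let $P(e)$ be the set of processes which store $e$.

\begin{lemma}\label{split}
If $P(e)=P_1\cup P_2$, then $\mathsf v_e\in\mathcal V_{P_1}$ or $\mathsf u_e\in\mathcal U_{P_2}$.
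\end{lemma}

\begin{proof}
Perturb the entry $e$ in the real direction. By~\eqref{rec}, the derivative of $\mathsf K$ is $\mathsf u_e\mathsf v_e$.

The matrix computed by the algorithm is a polynomial in the algorithm's coefficients. Consider a coefficient with which $q$ multiplies an operand when forming a word or a potential. The partial derivative with respect to it is the response of that word, or the coordinate vector of that potential, times the form of the operand. It therefore lies in $\mathcal U_q\otimes\mathcal V_q$. Only the coefficients of processes in $P(e)$ depend on $e$, so the chain rule gives
\[
 \mathsf u_e\mathsf v_e\in\sum_{q\in P(e)}\mathcal U_q\otimes\mathcal V_q .
\]
Suppose that both conclusions fail. Choose a column $\mathsf g$ annihilated by $\mathcal V_{P_1}$ with $\mathsf v_e\mathsf g\ne0$, and a row $\mathsf h$ annihilating $\mathcal U_{P_2}$ with $\mathsf h\mathsf u_e\ne0$. The functional $\mathsf Z\mapsto\mathsf{hZg}$ vanishes on the sum but not on $\mathsf u_e\mathsf v_e$, a contradiction.
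\end{proof}

By Lemma~\ref{generic}, $\mathsf u_e$ and $\mathsf v_e$ are nonzero. Hence $P(e)$ is never empty.

\subsection{Sampling the processes}
We complete the proof of Theorem~\ref{lower} in four steps.

{\em Step 1: entries with few copies.} If a fraction $\phi$ of all entries have $|P(e)|\le t$, then $\omega\ge\phi+(1-\phi)(t+1)$, so $\phi\ge\delta$. All stages have equally many entries. We may thus fix a translation step, from stage $\ell$ to stage $\ell+1$, in which the entries with $|P(e)|\le t$ form a set $\mathcal E$ of density at least $\delta$.

The entries of this step are indexed by
\[
 (A',B,i',i)\in\mathcal T_X(\ell+1)\times\mathcal T_Y(\ell)\times[r]^2 .
\]
Call $A'$ the {\em row} and $B$ the {\em column} of the entry. Within column $B$, each of the $r|B|$ vectors $\mathsf v_{AB,i}$ occurs as $\mathsf v_e$ for exactly $2^dr$ entries. By Lemma~\ref{generic}(i), any set $\mathcal F$ consisting of a fraction $\psi$ of the column satisfies
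\begin{equation}\label{span}
 \dim\operatorname{span}\{\mathsf v_e:e\in\mathcal F\}\ge\min(r\psi,1)\,|B| .
\end{equation}
By part (ii), the same holds for the vectors $\mathsf u_e$ within a row $A'$, with $|A'|$ in place of $|B|$.

{\em Step 2: heavy processes.} Put $\eta=1/(tr)$. A process is {\em heavy} for a row or column if the entries of $\mathcal E$ which it stores there make up more than a fraction $\eta$ of that row or column. Each row and each column has at most $t/\eta$ heavy processes.

Let $Z$ be the set of processes which are heavy for more than a fraction $\delta\eta/(2t)$ of the columns, and put $\rho=r^{-1/t}$. Double counting and the hypothesis on $p$ give
\[
 |Z|\le\frac t\eta\cdot\frac{2t}{\delta\eta}=\frac{2t^4r^2}{\delta}\le\rho p .
\]
Discard an entry if some process outside $Z$ is heavy for both its row and its column. Within each row this affects at most a fraction $(t/\eta)\cdot\delta\eta/(2t)=\delta/2$ of the columns. The remaining entries of $\mathcal E$ thus have density at least $\delta/2$.

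{\em Step 3: choosing a side.} For a remaining entry $e$, let $P_2$ consist of the processes in $P(e)\setminus Z$ which are heavy for its column, and let $P_1=P(e)\setminus P_2$. No process in $P_2$ is heavy for the row of $e$. By Lemma~\ref{split}, there is a set $S(e)\subset P(e)$, equal to $P_1\setminus Z$ or to $P_2$, for which one of the following holds:
\begin{enumerate}
\item[(C)] $\mathsf v_e\in\mathcal V_{Z\cup S(e)}$, and no process in $S(e)$ is heavy for the column of $e$;
\item[(R)] $\mathsf u_e\in\mathcal U_{Z\cup S(e)}$, and no process in $S(e)$ is heavy for the row of $e$.
\end{enumerate}
One of these alternatives holds on a set $\mathcal E'\subset\mathcal E$ of density at least $\delta/4$. We assume that it is (C). Otherwise the next step applies with rows, $\mathsf u_e$, and $\mathcal U$ in place of columns, $\mathsf v_e$, and $\mathcal V$.

{\em Step 4: sampling.} Form a random set $Q$ by including each process independently with probability $\rho$. Say that $e\in\mathcal E'$ is {\em covered} if $S(e)\subset Q$. In that case $\mathsf v_e\in\mathcal V_{Z\cup Q}$.

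Fix a column $B$. Let $R$ be its number of entries, let $\mathcal E'_B$ be its intersection with $\mathcal E'$, and put $\phi_B=|\mathcal E'_B|/R$. Define
\[
 \Xi_B=\frac1R\sum_{e\in\mathcal E'_B}\rho^{-|S(e)|}\,\mathbf 1[e\text{ is covered}] .
\]
Then $\mathbb E\,\Xi_B=\phi_B$. Since $\rho^{-|S(e)|}\le r$, the covered entries form at least a fraction $\Xi_B/r$ of the column. By~\eqref{span}, their vectors span a space of dimension at least $\min(\Xi_B,1)|B|$.

The product of the terms for $e$ and $e'$ has expectation $\rho^{-|S(e)\cap S(e')|}$. This equals $1$ when the two sets are disjoint, and it is always at most $r$. As no process in $S(e)$ is heavy for the column, at most $t\eta R$ entries $e'\in\mathcal E'_B$ have $S(e')\cap S(e)\ne\emptyset$. Hence
\[
 \mathbb E\,\Xi_B^2\le\phi_B^2+\phi_B\,t\eta r\le2\phi_B .
\]
The inequality $\min(x,1)\ge x-x^2/4$ now gives $\mathbb E\min(\Xi_B,1)\ge\phi_B/2$.

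Vectors from different columns have disjoint supports, so their dimensions add. Together with~\eqref{dim}, this yields
\[
 \frac{\delta M}{8}\le\sum_B\frac{\phi_B}{2}|B|\le\mathbb E\dim\mathcal V_{Z\cup Q}\le3(|Z|+\rho p)W\le6\rho pW .
\]
Thus $W\ge\delta r^{1/t}n/48$, and Theorem~\ref{lower} is proved.

\subsection{Proof of Theorem~\ref{main}}
For (a), the lower bound is Theorem~\ref{lower}, in which $\delta>0$ depends only on $\omega$. If $t=1$, the upper bound is Theorem~\ref{upper} with $b=1$. If $t\ge2$, take $b=\lceil tr^{1/t}\rceil$. Then
\[
 G\ge\left(\frac{t+b-2}{t-1}\right)^{t-1}\ge\left(\frac bt\right)^{t-1}\ge r^{1-1/t},
\]
so $W=O(r^{1/t}n)$. For large enough $C$, the condition $\log N\ge Cr^{1/t}\log p$ implies both $M\ge2^dp^{t+b}$ and $b\lambda/L\le\omega-t$. Since $t$ is fixed, $G$ and $b$ are $O(r)$, and the arithmetic cost is $O(r^2nL)$. Lemma~\ref{route} gives~\eqref{new}.

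For (b), the upper bound is Theorem~\ref{packed}, as $\kappa\le2\log_2r$. Conversely, suppose that $W\le C_0n$ with replication $\omega$. We may assume that $1\le\omega\le\log_2r$. Take $t=\lceil2\omega\rceil-1$, so that $\delta>1/2$ and $t<2\omega$. Then $t^4r^{1/t}=O(r)$, and Theorem~\ref{lower} applies for $p\ge Cr^3$. It gives $r^{1/(2\omega)}\le96C_0$, that is, $\omega\ge\log r/(2\log(96C_0))$.

For (c), fix a rational $\tau\in(\gamma,1/2)$ and put
\[
 c=\min\{\epsilon(1-H_2(\tau)),\ (1-\gamma/\tau)/4\}.
\]
Let $k$ be the largest multiple of the denominator of $\tau$ with $k\le\epsilon\log_2r$. If $k=0$, then $r$ is bounded and Theorem~\ref{upper} with $t=b=1$ suffices. Otherwise put $v=2\tau k$. For large $M$,
\[
 2^d16^kp^{2k/v}\le2^dr^2M^{\gamma/\tau}\le M,
\]
so Theorem~\ref{many} applies. Its replication is at most $2^k\le r^\epsilon\le r^{1-c}$, and
\[
 \binom{2k}v\Big/\binom{2k}k\le(2k+1)\,2^{-2k(1-H_2(\tau))}=O(r^{-c}).
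\]
This completes the proof.

\section{Conclusions and future work}
For linear algorithms with general translation operators, and for sufficiently large $p$ and $N$, the optimal bandwidth at a fixed non-integer replication factor $\omega$ is
\[
 \Theta\!\left(r^{1/\lfloor\omega\rfloor}\frac{N^d}{p}\right).
\]
The factor $r$ in the bound of~\cite{PDMY} is thus necessary at the storage used there, and it can be reduced to any fixed positive power of $r$ at a constant factor in storage and arithmetic. The saving is possible because a team of processes can apply the late stages to additive shares of the weights, and shares are much cheaper to deliver than the weights themselves.

The algorithms have not been implemented, and their size conditions are demanding. The largest runs in~\cite{PDMY}, with $65{,}536$ processes, do not meet them. Part (c) of Theorem~\ref{main} reaches every fixed power of $M$ below $\sqrt M$, but we do not claim that its exponent is optimal. Beyond $\sqrt M$ a single cut no longer suffices, and we do not know the tradeoff. The rounding errors caused by cancellation also remain to be analyzed, particularly for the interpolation weights of Theorem~\ref{packed}.

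The lower bound addresses the factor $r$ and not the factor $\log p$ in~\eqref{new}. It does not apply to algorithms specialized to one kernel, such as the Fourier kernel. It also charges a process for every entry on which its coefficients depend. Whether the staircase persists when only the number of precomputed values is counted is an open question.

\end{document}
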